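\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Def}[Thm]{Definition}
\numberwithin{equation}{section}

\def\R{\mathbb R}
\def\Hu{\mathcal H^1}
\def\E{\mathcal E}
\def\G{\mathcal G}
\def\F{\mathcal F}
\def\D{\mathcal D}
\def\e{\varepsilon}
\def\amin{\underline\alpha}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dive}{div}

\title{Infiltration and Plateau's laws for a multiphase optimal design problem in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study planar partitions that minimize the length of their interfaces plus a Dirichlet energy whose coefficient depends on the chamber. We prove the infiltration lemma asked for by Esposito, Lamberti and Pisante, for coefficients of arbitrary size and including the least conducting phase. We then show that the interfaces are $C^{1,1/4}$ arcs meeting in threes at $120^\circ$, except possibly at points where three different conductivities meet and infinitely many components of the least conducting phase accumulate. There are no such points if the coefficients take two arbitrary values, or are close to doing so, whatever the number of chambers. The proof combines a blow-up analysis with a conformal estimate for the cost of removing a lens from an interface.
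\end{abstract}

\section{Introduction}

A partition of a planar domain that minimizes the length of its interfaces obeys Plateau's laws: the interfaces form a locally finite network of regular arcs, which meet in threes at angles of $120^\circ$ (see \cite{CLM,Ma,Mo}). A basic tool of this theory is the infiltration lemma, by which a chamber that fills a small fraction of a ball is absent from the concentric ball of half the radius (see \cite{Leo,TC,W} and \cite[Lemma 30.2]{Ma}).

Both facts become delicate when the chambers are filled with different conducting materials and the electrostatic energy is added to the cost. The natural bound for this energy in a disc of radius $r$ is of order $r$, like the length of the interfaces, so it cannot be treated as a lower order term.

The problem with two chambers goes back to Ambrosio and Buttazzo \cite{ABu} and Lin \cite{Lin}. In $\R^n$ its singular set has dimension less than $n-1$ (see \cite{DF,FJ}). In the plane, Larsen \cite{Lar1,Lar2} studied the separation and the regularity of individual components, and full regularity was obtained under a bound on the ratio of the two coefficients in \cite{EF,LL}. For more than two chambers, Esposito, Lamberti and Pisante \cite{ELP} proved that the union of the interfaces is Ahlfors-regular. They left open the regularity of the interfaces and the Ahlfors-regularity of each chamber, and they singled out an infiltration lemma as the missing step. This paper addresses these questions in the plane.

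We first fix the notation. Let $\Omega\subset\R^2$ be open, $N\ge2$ and $\alpha\in(0,\infty)^N$. A partition $\E=\{\E(i)\}_{i=1}^N$ is a family of sets of locally finite perimeter, possibly empty, which are disjoint and cover $\Omega$ up to null sets. We set $\sigma=\alpha_i$ on the chamber $\E(i)$, and
\[
P(\E;A)=\frac12\sum_{i=1}^NP(\E(i);A),\qquad
\F(\E,u;A)=\int_A\sigma|\nabla u|^2\,dx+P(\E;A).
\]
For a bounded domain $\Omega$, a datum $u_0\in H^1(\Omega)$ and volumes $d_i>0$ with sum $|\Omega|$, the problem of \cite{ELP} is
\begin{equation}\label{Pc}
\min\big\{\F(\E,u;\Omega):\ |\E(i)|=d_i\ \text{for all }i,\ u\in u_0+H^1_0(\Omega)\big\}.\tag{$P_c$}
\end{equation}

\begin{Def}
Let $\Lambda\ge0$. The pair $(\E,u)$ is a $\Lambda$-minimizer in $\Omega$ if
\[
\F(\E,u;B)\le\F(\G,v;B)+\Lambda\sum_{i=1}^N|\G(i)\Delta\E(i)|
\]
for every disc $B\Subset\Omega$, every partition $\G$ with $\G(i)\Delta\E(i)\Subset B$ for all $i$, and every $v\in u+H^1_0(B)$.
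\end{Def}

By \cite[Theorem 2.1]{ELP}, every solution of \eqref{Pc} is locally a $\Lambda$-minimizer for some $\Lambda$. Our results are local, so they apply to \eqref{Pc}.

Let $K\subset\Omega$ be the support of the measure $P(\E;\cdot)$. A \emph{cell} is a connected component of $\Omega\setminus K$. Each cell lies in one chamber, and since $K$ turns out to be negligible we identify a chamber with the union of its cells. A chamber or a cell is \emph{light} if its coefficient is $\amin:=\min_i\alpha_i$, and \emph{heavy} otherwise. A point $x\in K$ is \emph{regular} if, near $x$, the set $K$ is either a $C^{1,1/4}$ arc separating two chambers, or the union of three $C^{1,1/4}$ arcs that meet at $x$ at angles of $120^\circ$ and separate three different chambers. We denote by $\Sigma$ the set of the remaining points of $K$.

Our first two results hold for every $\alpha$.

\begin{Thm}[Structure of the interfaces]\label{Structure}
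Let $(\E,u)$ be a $\Lambda$-minimizer in $\Omega\subset\R^2$. Then $\Sigma$ is relatively closed, $\dim_{\mathcal H}\Sigma<1$, $u\in C^{0,3/4}_{loc}(\Omega\setminus\Sigma)$, and the family of heavy cells is locally finite. Moreover:
\begin{itemize}
\item[(i)] a point of $\Omega$ belongs to $\Sigma$ if and only if each of its neighborhoods contains infinitely many light cells;
\item[(ii)] every point of $\Sigma$ lies on the boundary of two heavy chambers with different coefficients.
\end{itemize}
\end{Thm}

\begin{Thm}[Infiltration]\label{Infiltration}
Let $(\E,u)$ be a $\Lambda$-minimizer in $\Omega\subset\R^2$ and $U\Subset\Omega$. Let $G$ be a heavy chamber or the union of the light chambers; if $\Sigma=\emptyset$, $G$ may be any chamber. There exist $\e,r_0>0$ such that, for $x\in U$ and $r<r_0$,
\[
|G\cap B_{2r}(x)|\le\e r^2\quad\Longrightarrow\quad G\cap B_r(x)=\emptyset .
\]
In particular, if there is only one light chamber, or if $\Sigma=\emptyset$, there is $C>0$ such that
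\[
C^{-1}r\le P(\E(i);B_r(x))\le Cr\qquad\text{for all } i,\ x\in U\cap\partial\E(i),\ r<r_0 .
\]
\end{Thm}

Thus Plateau's laws hold everywhere as soon as the light chambers have locally finitely many components. The third result gives them with no topological assumption, for a class of coefficients with unbounded contrast.

\begin{Thm}[Plateau's laws]\label{Plateau}
For every $N$ there is an open set $\mathcal A\subset(0,\infty)^N$, containing all vectors whose entries take at most two values, such that $\Sigma=\emptyset$ for every planar $\Lambda$-minimizer with $\alpha\in\mathcal A$.
\end{Thm}

We do not prove that $\Sigma$ is empty for all $\alpha$. Section \ref{Concl} describes what is missing.

The proofs follow the blow-up scheme introduced by Bonnet \cite{Bo} for the Mumford--Shah functional. In Section \ref{SecDecay} we show that a $120^\circ$ junction cannot concentrate the Dirichlet energy, whatever the coefficients. A singular point therefore produces an entire minimizer with nonconstant potential. In Section \ref{SecEntire} we prove that such a minimizer contains infinitely many convex light cells. All but finitely many of them are \emph{droplets}, surrounded by one cell, or \emph{lenses}, which sit on an interface and have two triple junctions as vertices.

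For $N=2$ only droplets occur, and they are easy to exclude. Lenses are the difficulty specific to the multiphase problem. They are attached to the rest of $K$, so they cannot be translated freely like the compact pieces excluded by Deangelis \cite{De} in the Mumford--Shah problem. In Section \ref{SecLens} we remove them by a finite perturbation, whose cost is estimated through the exterior Riemann map.

\section{Energy decay near junctions}\label{SecDecay}

In this section we prove that a point is regular as soon as the Dirichlet energy is small at one scale around it. The constants in Lemmas \ref{Upper}--\ref{Elim} depend only on $N$ and on positive lower and upper bounds for the coefficients. We set
\[
\D(x,r)=\frac1r\int_{B_r(x)}\sigma|\nabla u|^2\,dy,\qquad
S=\Big\{x\in\Omega:\ \limsup_{r\to0}\D(x,r)>0\Big\}.
\]
If $(\E,u)$ is a $\Lambda$-minimizer, then $\dive(\sigma\nabla u)=0$, and the rescaled pair $\big((\E-x)/r,\ r^{-1/2}u(x+r\,\cdot)\big)$ is a $\Lambda r$-minimizer. We use three classical facts.
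\begin{itemize}
\item[(F1)] Near each point, a planar partition that locally minimizes the perimeter consists of one chamber, two half-planes, or three sectors of $120^\circ$ belonging to different chambers (\cite[Theorem 5.2]{CLM} with $\Lambda=0$; see also \cite[Section 30.3]{Ma}).
\item[(F2)] Suppose that $P(E;B_s(y))\le P(F;B_s(y))+Cs^{3/2}$ whenever $E\Delta F\Subset B_s(y)$, for all small discs in a planar open set. Then $\partial E$ is of class $C^{1,1/4}$ there. If such sets, with the same $C$, converge in $L^1$, their boundaries converge locally in $C^1$ (see \cite{Ta}).
\item[(F3)] Let $u$ solve $\dive(\sigma\nabla u)=0$ in a disc or in $\R^2$, and let $w$ be its stream function, $\nabla w=\sigma\nabla^\perp u$. Then $u+iw$ is quasiregular. Hence $u$ and $w$ are continuous, $\nabla u\in L^{2p}_{loc}$ for some $p>1$, and $u$ is constant if it is constant on an open set (see \cite{AIM}).
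\end{itemize}

The first lemma is the planar case of the upper bound in \cite[Theorem 3.2]{ELP}. We include a proof because we need uniform constants and allow equal coefficients.

\begin{Lem}\label{Upper}
Let $(\E,u)$ be a $\Lambda$-minimizer, $B_R(x)\Subset\Omega$ and $\Lambda R\le1$. For $r\le R$,
\[
P(\E;B_r(x))\le2\pi r(1+\Lambda r),\qquad \D(x,r)\le C_0+C_0(r/R)^{1/2}\,\D(x,R).
\]
\end{Lem}

\begin{proof}
Assigning $B_r(x)$ to a light chamber, we find
\[
P(\E;B_r(x))+\int_{B_r(x)}(\sigma-\amin)|\nabla u|^2\le2\pi r(1+\Lambda r).
\]
Let $v$ be the harmonic replacement of $u$ in $B_r(x)$. The equations for $u$ and $v$ give
\[
\amin\int_{B_r(x)}|\nabla(u-v)|^2=-\int_{B_r(x)}(\sigma-\amin)\nabla u\cdot\nabla(u-v),
\]
so that $\int_{B_r(x)}|\nabla(u-v)|^2\le Cr$. Hence $\D(x,\tau r)\le C\tau\D(x,r)+C/\tau$ for $\tau\in(0,1)$. We fix $\tau$ with $C\tau\le\tau^{1/2}$ and iterate.
\end{proof}

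\begin{Lem}[Compactness]\label{Compact}
Let $(\E_h,u_h)$ be $\Lambda_h$-minimizers in a disc $A$, with coefficients $\alpha^h\to\alpha\in(0,\infty)^N$, with $\Lambda_h\to0$ and with locally bounded energies. Up to a subsequence and to additive constants, $\E_h\to\E$ in $L^1_{loc}(A)$ and $u_h\to u$ strongly in $H^1_{loc}(A)$, where $(\E,u)$ is a $0$-minimizer. The perimeter measure of each chamber converges weakly$^*$ to that of its limit.
\end{Lem}

\begin{proof}
We may assume that $\E_h\to\E$ in $L^1_{loc}$, $\sigma_h\to\sigma$ a.e., and $u_h\rightharpoonup u$ in $H^1_{loc}$. Testing the equation for $u_h$ with $\eta(u_h-u)$, where $\eta$ is a cut-off function, gives strong convergence.

Let $(\G,v)$ be a competitor for $(\E,u)$ in $B\Subset A$. Along a subsequence, the traces of $\E_h$ converge to those of $\E$ in $L^1(\partial B')$ for almost every slightly larger concentric disc $B'$. We compare $(\E_h,u_h)$ with the partition equal to $\G$ in $B'$ and to $\E_h$ outside, paired with $u_h+v-u$. This yields
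\[
\F(\E,u;B')\le\liminf_h\F(\E_h,u_h;B')\le\limsup_h\F(\E_h,u_h;B')\le\F(\G,v;B').
\]
So $(\E,u)$ is a $0$-minimizer. The choice $(\G,v)=(\E,u)$ shows that the total perimeters converge. By lower semicontinuity, so does the perimeter of each chamber.
\end{proof}

In the next lemma we use the weighted Wirtinger argument of Piccinini and Spagnolo \cite{PS}. The computation of the exponent is of the kind made by Kellogg \cite{Ke}.

\begin{Lem}[Decay]\label{Decay}
There exist $\e_0,C_1>0$ such that, if $(\E,u)$ is a $\Lambda$-minimizer in $B_r(x)$ and $\D(x,r)+\Lambda r\le\e_0$, then
\[
\D(y,s)\le C_1(s/r)^{1/2}\,\D(x,r)\qquad\text{for }y\in B_{r/2}(x),\ s\le r/2 .
\]
\end{Lem}

\begin{proof}
\textbf{Step 1.} \emph{Conical coefficients.} Let $\sigma$ correspond to one of the cones in (F1), with vertex $0$. Let $\lambda^2$ be the first positive eigenvalue of $-(\sigma f')'=\lambda^2\sigma f$ on the unit circle. We claim that $\lambda>3/4$.

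Across an arc of length $l$ on which $\sigma=a$, the vector $(f,\sigma f'/\lambda)$ is multiplied by
\[
\begin{pmatrix}c&s/a\\-as&c\end{pmatrix},\qquad c=\cos\lambda l,\quad s=\sin\lambda l .
\]
These matrices have determinant $1$, so a periodic solution exists only if their product has trace $2$. For three arcs of length $2\pi/3$, with coefficients $a_1,a_2,a_3$, the trace is $2c^3-cs^2\sum_{i\ne j}a_i/a_j$. This is less than $2$ when $0<\lambda\le3/4$, because then $0\le c<1$. For two half-circles, possibly with equal coefficients, the trace is $2c^2-s^2(a_1/a_2+a_2/a_1)$, which is less than $2$ when $0<\lambda<1$. The claim follows.

If $\dive(\sigma\nabla v)=0$ near $0$ and $\bar v$ is the $\sigma$-weighted mean of $v$ on $\partial B_t$, then for a.e. small $t$
\[
\int_{B_t}\sigma|\nabla v|^2=\int_{\partial B_t}\sigma(v-\bar v)\,\partial_rv\le\frac t{2\lambda}\int_{\partial B_t}\sigma|\nabla v|^2 .
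\]
Therefore $\int_{B_t}\sigma|\nabla v|^2=O(t^{2\lambda})=o(t^{3/2})$ as $t\to0$.

\textbf{Step 2.} \emph{One step of decay.} We claim that there are $\e',\tau_0>0$ such that $\D(y,s)+\Lambda s\le\e'$ implies $\D(y,\tau s)\le\tau^{1/2}\D(y,s)$ for some $\tau\in[\tau_0,1/2]$.

Otherwise, after rescaling, there are $\Lambda_h$-minimizers in $B_1$ such that $\D_h(0,1)+\Lambda_h\to0$ and $\D_h(0,\tau)>\tau^{1/2}\D_h(0,1)$ for all $\tau\in[1/h,1/2]$. By Lemmas \ref{Upper} and \ref{Compact}, a subsequence of the partitions converges to a local minimizer of the perimeter, which is a cone near $0$ by (F1). As in Lemma \ref{Compact}, the functions $u_h/\D_h(0,1)^{1/2}$ converge, up to constants, strongly in $H^1_{loc}$ to a solution $v$ of the limit equation. Then $\int_{B_\tau}\sigma|\nabla v|^2\ge\tau^{3/2}$ for all $\tau\le1/2$, against Step 1.

Since $\D(y,r/2)\le2\D(x,r)$ for $y\in B_{r/2}(x)$, the lemma follows by iteration, with $\e_0=\e'/2$.
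\end{proof}

By Lemma \ref{Decay}, the set $S$ is relatively closed, $u\in C^{0,3/4}_{loc}(\Omega\setminus S)$ by Morrey's lemma, and
\begin{equation}\label{gap}
\liminf_{r\to0}\D(x,r)\ge\e_0\qquad\text{for }x\in S .
\end{equation}
Clearly $S\subset K$. By H\"older's inequality, $\int_{B_r(x)}|\nabla u|^{2p}\ge cr^{2-p}$ for $x\in S$ and small $r$. With (F3), this gives
\begin{equation}\label{dim}
\dim_{\mathcal H}S<1 .
\end{equation}

We now eliminate small chambers where $\D$ is small. We call a disc $B\Subset\Omega$ \emph{$i$-free} if $\E(i)$ has density $0$ at $\Hu$-a.e. point of $\partial B$. Slicing by circles shows that, for $0<s<s'$,
\begin{equation}\label{slice}
P(\E(i);B_{s'}(y))+\frac{|\E(i)\cap B_{s'}(y)|}{2\pi s}<s'-s
\ \Longrightarrow\ B_t(y)\text{ is $i$-free for some }t\in(s,s').
\end{equation}
Indeed, the first term bounds the measure of the radii whose circles meet $\partial^*\E(i)$, and the second that of the radii whose circles lie in $\E(i)$.

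Let $B$ be $i$-free and $E=\E(i)\cap B$. Some other chamber shares with $E$ an interface of length at least $P(E)/(N-1)$. Assigning $E$ to that chamber, as in the classical elimination argument, we get
\begin{equation}\label{merge}
\frac{P(E)}{N-1}\le\max_j\alpha_j\int_E|\nabla u|^2+2\Lambda|E| .
\end{equation}

\begin{Lem}\label{Elim}
Let $(\E_h,u_h)\to(\E,u)$ as in Lemma \ref{Compact}, and let $x\in A$ be a point outside the set $S$ of the limit. There is $s>0$ such that, for large $h$, $S_h\cap B_s(x)=\emptyset$ and $|\E_h(i)\cap B_s(x)|=0$ for every $i$ such that $\E(i)$ is negligible near $x$.
\end{Lem}

\begin{proof}
Fix a small $\eta>0$. By strong convergence and Lemma \ref{Decay}, there is $s>0$ such that, for large $h$, the set $S_h$ misses $B_{4s}(x)$ and $\D_h(y,t)+\Lambda_ht\le\eta$ whenever $B_t(y)\subset B_{4s}(x)$. We may also assume that $|\E(i)\cap B_{4s}(x)|=0$. Then the area and the perimeter of $\E_h(i)$ in $B_{3s}(x)$ tend to $0$. By \eqref{slice}, some disc $B_t(x)$ with $2s<t<3s$ is $i$-free for $\E_h$.

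Let $B_t(z)\subset B_{4s}(x)$ be any $i$-free disc. If $\eta$ is small, \eqref{merge} and the isoperimetric inequality give
\[
P(\E_h(i);B_t(z))\le\frac t8,\qquad|\E_h(i)\cap B_t(z)|\le\frac{t^2}{256\pi}.
\]
By \eqref{slice}, every $y\in B_{t/2}(z)$ is then the center of an $i$-free disc with radius in $(t/4,t/2)$. Iterating, we find that every $y\in B_s(x)$ is the center of arbitrarily small $i$-free discs, which satisfy the area bound above. Hence $\E_h(i)$ has no point of density $1$ in $B_s(x)$.
\end{proof}

\begin{Prop}\label{EpsReg}
If $(\E,u)$ is a $\Lambda$-minimizer, every $x\in K\setminus S$ is regular.
\end{Prop}

\begin{proof}
By Lemma \ref{Decay}, in small discs near $x$ we have
\begin{equation}\label{almost}
P(\E;B_s(y))\le P(\G;B_s(y))+Cs^{3/2}
\end{equation}
for all competitors $\G$. Let $m(s)=P(\E;B_s(x))$, and let $n(s)$ be the number of points of $\bigcup_i\partial^*\E(i)$ on $\partial B_s(x)$. Comparison with the cone over the trace, and the coarea formula, give for a.e. small $s$
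\begin{equation}\label{cone}
m(s)\le s\,n(s)+Cs^{3/2},\qquad n(s)\le m'(s).
\end{equation}
So $m(s)/s+2Cs^{1/2}$ is nondecreasing, and $m(s)/s$ has a limit $\Theta$ as $s\to0$. Every blow-up at $x$ locally minimizes the perimeter and has perimeter $\Theta s$ in $B_s$. It satisfies \eqref{cone} with $C=0$ and with equalities, so its interfaces are radial. It is therefore one of the cones in (F1), and $\Theta\in\{0,2,3\}$.

If $\Theta=0$, Lemma \ref{Elim} gives $x\notin K$. If $\Theta=2$, it shows that only two chambers are present near $x$, and (F2) applies.

Let $\Theta=3$. We apply Lemma \ref{Elim} and (F2) at the points of the blow-ups other than the vertex. It follows that, in a punctured neighborhood of $x$, the set $K$ consists of three $C^1$ arcs separating three different chambers. Each arc crosses every small circle $\partial B_s(x)$ once, its direction is asymptotically radial, and the angles between the crossing points tend to $120^\circ$. Thus $n(s)=3$, and by \eqref{cone} each arc has length at most $s+Cs^{3/2}$ in $B_s(x)$.

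If an arc $\Gamma$ has length $l$ and unit tangent $\tau$, and its chord has length $l'$ and direction $e$, then $\int_\Gamma|\tau-e|^2=2(l-l')$. We deduce that every short subarc $\Gamma$ of the three arcs satisfies
\[
\min_{|e|=1}\int_\Gamma|\tau-e|^2\le Cl^{3/2}.
\]
When $l$ is small compared with $\dist(x,\Gamma)$, this follows from \eqref{almost} by replacing $\Gamma$ with its chord. Otherwise $\Gamma\subset B_{Cl}(x)$, and we use the length bound just proved. By Campanato's criterion, $\tau$ is of class $C^{0,1/4}$ up to $x$.
\end{proof}

In particular, by \eqref{dim}, $P(\E;A)=\Hu(K\cap A)$ for every Borel set $A\subset\Omega$.

\section{From local to entire minimizers}\label{SecEntire}

In this section we describe the blow-ups at the points of $S$. The volume term disappears in the limit, and this allows us to reassign whole cells.

\begin{Def}
An entire minimizer is a $0$-minimizer in $\R^2$ with $\sup_{x,r}\D(x,r)<\infty$. It is nontrivial if $u$ is not constant.
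\end{Def}

By Lemma \ref{Upper}, an entire minimizer satisfies $\D\le C_0$ and $\Hu(K\cap B_r(x))\le2\pi r$. If it is nontrivial, Lemma \ref{Decay} implies
\begin{equation}\label{large}
\D(0,R)\ge\e_0\qquad\text{for all large }R .
\end{equation}
By Lemmas \ref{Upper} and \ref{Compact}, the rescalings of a $\Lambda$-minimizer with centers in a compact set and radii tending to $0$ converge, along a subsequence, to an entire minimizer. By \eqref{gap} and \eqref{large}, blow-ups at a point of $S$ are nontrivial, and so are blow-downs of a nontrivial entire minimizer.

Consider an open regular arc in a $0$-minimizer, with coefficients $a\le\beta$ on its two sides. By the two-phase theory (see \cite{FJ,Lin}), the arc is smooth and $u$ is smooth up to it from each side. The Euler--Lagrange equation equates the curvature $\kappa$ with the jump of $\sigma(u_\tau^2-u_\nu^2)$. Since $u_\tau$ and $\sigma u_\nu$ are continuous across the arc, it reads
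\begin{equation}\label{EL}
\kappa=(\beta-a)\Big(u_\tau^2+\frac a\beta\,u_\nu^2\Big).
\end{equation}
Here $u_\nu$ is taken on the side with coefficient $a$, and $\kappa\ge0$ means that this side is convex. If $a<\beta$ and the arc is straight, then $\nabla u$ vanishes on it. So $u$ is constant on one side, and hence everywhere by (F3). We record this as follows:
\begin{equation}\label{straight}
\text{in a nontrivial entire minimizer, a straight regular arc separates equal coefficients.}
\end{equation}

We call two cells \emph{adjacent} if they lie on the two sides of a regular arc. The use of convexity below is inspired by Larsen's work on two phases \cite{Lar1,Lar2}.

\begin{Lem}\label{Cells}
In a nontrivial entire minimizer:
\begin{itemize}
\item[(i)] there are at most six unbounded cells;
\item[(ii)] every cell on which $\sigma=\operatorname{ess\,inf}\sigma$ is convex;
\item[(iii)] every bounded cell is light, and the cells adjacent to it are heavy and unbounded;
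\item[(iv)] the boundary of a bounded cell does not meet $S$.
\end{itemize}
\end{Lem}

\begin{proof}
(i) Since $\Hu(K\cap B_R)\le2\pi R$ and $2\pi<7$, there are arbitrarily large circles $\partial B_R$ that meet $K$ in at most six points. An unbounded cell meets all large circles.

(ii) Let $L\subset\E(i)$ be such a cell, and suppose that it is not convex. Following a polygonal path in $L$, we find a triangle with two sides in $L$ and a point $z\in K$ on the third side. We prolong the two sides slightly within $L$. This gives an open triangle $T\ni z$ with two sides in $L$, whose base $I$ can be chosen so that $\Hu(K\cap I)=0$.

Assigning $T$ to $\E(i)$ does not increase the Dirichlet energy, so $\Hu(K\cap T)\le\Hu(I\setminus L)$. The perpendicular to $I$ from a point of $I\setminus(L\cup K)$ crosses $T$ and ends in $L$, hence it meets $K\cap T$. If $e$ is the direction of $I$, we obtain
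\[
\Hu(K\cap T)\le\Hu(I\setminus L)\le\int_{K\cap T}|\tau\cdot e|\,d\Hu .
\]
So the tangent $\tau$ to $K$ is parallel to $e$ a.e. near $z$. The same holds for a slightly tilted base. This is impossible, since $K$ has positive length near $z$.

(iii) Assigning a bounded cell $L$ to a light chamber does not increase the perimeter. If $L$ were heavy, this would strictly decrease the Dirichlet energy, by (F3). So $L$ is light. If $L$ were adjacent to a light cell, assigning $L$ to the chamber of that cell would erase an arc and leave $\sigma$ unchanged. So the adjacent cells are heavy, and therefore unbounded.

(iv) Let $L\subset\E(i)$ be bounded, hence light and convex, and suppose that $x\in\partial L\cap S$. Let $(\E_h,u_h)$ be rescalings at $x$ that converge to a nontrivial entire minimizer $(\E_\infty,u_\infty)$. The rescaled cells $L_h$ converge to the tangent cone of $L$ at $x$. Let $J$ be a ray in the boundary of this cone.

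Every point of $J$ is a limit of points of $\partial L_h\subset K_h$, so $J\subset K_\infty$ by Lemma \ref{Elim}. By \eqref{dim} and Proposition \ref{EpsReg}, there is $y\in J$ near which $K_\infty$ is a single regular arc, contained in $J$. This arc separates $\E_\infty(i)$ from some $\E_\infty(j)$, and $\alpha_j=\alpha_i$ by \eqref{straight}. By Lemma \ref{Elim}, for large $h$ a fixed neighborhood of $y$ misses $S_h$ and contains only the chambers $\E_h(i)$ and $\E_h(j)$. So $L$ is adjacent to a light cell, against (iii).
\end{proof}

A bounded cell is therefore a convex domain bounded by finitely many regular arcs, with interior angles of $120^\circ$. We call it a \emph{droplet} if it has no vertices, and a \emph{lens} if it has two.

\begin{Prop}\label{Many}
A nontrivial entire minimizer has infinitely many bounded cells. All but finitely many of them are droplets or lenses.
\end{Prop}

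\begin{proof}
Suppose that there are finitely many bounded cells, hence finitely many cells. Let $a=\operatorname{ess\,inf}\sigma$. By Lemma \ref{Cells}(ii), $\{\sigma=a\}$ is a finite union of convex sets. Take a blow-down, with coefficient $\sigma_\infty\ge a$. It is nontrivial, and up to a null set $W=\{\sigma_\infty=a\}$ is the union of the recession cones of these convex sets.

If $W=\R^2$, the limit potential is harmonic. Its energy in $B_R$ is $O(R)$, so it is constant, which is excluded. If $W$ and its complement both have positive measure, then a ray separates different coefficients. By \eqref{dim} and Proposition \ref{EpsReg}, this ray contains a regular arc, against \eqref{straight}.

Hence $|W|=0$. The blow-down then has no light cells, and so no bounded cells by Lemma \ref{Cells}(iii). We can repeat the argument on it, with a strictly larger value of $a$. After at most $N$ steps we reach a contradiction.

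We turn to the second statement. Three bounded cells cannot all be adjacent to the same three unbounded cells, since the graph $K_{3,3}$ is not planar. By Lemma \ref{Cells}(i) and (iii), all but finitely many bounded cells are thus adjacent to at most two cells. Let $L$ be one of them, and suppose that it has a vertex. The adjacent cell changes at each vertex, so two cells alternate along $\partial L$. If $\partial L$ had four or more arcs, we could join the first to the third, and the second to the fourth, by disjoint paths outside $L$. This is impossible, so $L$ is a lens.
\end{proof}

\section{Removal estimates for droplets and lenses}\label{SecLens}

We now compare the length saved by removing a droplet or a lens with the cost in Dirichlet energy. The point is that \eqref{EL} bounds the field on the boundary of the cell by the curvature, whose integral is known exactly.

\begin{Prop}\label{Lens}
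Every nontrivial entire minimizer has two heavy cells with different coefficients.
\end{Prop}

\begin{proof}
By Proposition \ref{Many}, there is a droplet or a lens $L$, and its adjacent cells are heavy. Suppose that all heavy cells have the same coefficient $\beta$, and set $t=1-\amin/\beta\in(0,1)$. Then $\sigma\le\beta$ in $\R^2$. Taking $\nabla u$ from inside $L$, we can write \eqref{EL} as
\begin{equation}\label{EL2}
\kappa=\beta\big(t^2u_\tau^2+t(1-t)|\nabla u|^2\big)\qquad\text{on the arcs of }\partial L .
\end{equation}
Let $\ell=\Hu(\partial L)$. Let $d$ be the distance between the two vertices if $L$ is a lens, and $d=0$ if it is a droplet. Each vertex has exterior angle $\pi/3$, so
\begin{equation}\label{turning}
\omega:=\int_{\partial L}\kappa\,ds=\begin{cases}2\pi&\text{for a droplet,}\\4\pi/3&\text{for a lens.}\end{cases}
\end{equation}

\textbf{Step 1.} \emph{Construction of the competitor.} If $L$ is a droplet, we assign it to the surrounding chamber. If $L$ is a lens, we cut it along the chord joining its vertices and assign each piece to the chamber across its arc. The perimeter decreases by $\ell-d$, and the coefficient in $L$ becomes $\beta$.

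We replace $u$ by $u-\phi$, where $\phi\in H^1(\R^2)$ has compact support. Since $\int\sigma\nabla u\cdot\nabla\phi=0$, minimality gives
\begin{equation}\label{compare}
\ell-d\le\int_{\R^2}\sigma|\nabla\phi|^2+(\beta-\amin)\int_L|\nabla(u-\phi)|^2 .
\end{equation}
By a logarithmic cut-off, \eqref{compare} holds for every bounded $\phi$ with finite Dirichlet integral.

Let $\psi$ be an affine function. In the spirit of the Hashin--Shtrikman bounds \cite{HS}, we take $\phi=t(u-\psi)$ in $L$. Outside $L$ we take $\phi=tH$, where $H$ is the bounded harmonic extension of $(u-\psi)|_{\partial L}$. We use the identity
\[
(1-t)t^2|p-q|^2+t\,|(1-t)p+tq|^2=t(1-t)|p|^2+t^2|q|^2
\]
with $p=\nabla u$ and $q=\nabla\psi$. Since $\sigma\le\beta$ outside $L$, \eqref{compare} becomes
\begin{equation}\label{cost}
\ell-d\le\beta\big(t^2I_1+t(1-t)I_2\big),
\end{equation}
where
\[
I_1=|\nabla\psi|^2|L|+\int_{\R^2\setminus L}|\nabla H|^2,\qquad I_2=\int_L|\nabla u|^2 .
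\]

\textbf{Step 2.} \emph{The exterior Riemann map.} After a translation and a rescaling of the minimizer, there is a conformal map
\[
\varphi(\zeta)=\zeta+\sum_{n\ge1}b_n\zeta^{-n}
\]
of $\{|\zeta|>1\}$ onto $\mathbb C\setminus\overline L$. Write $\zeta=re^{i\theta}$ and $\rho=|\varphi'|$. We use the following classical properties (see \cite{Po1,Po2}). The map $\varphi$ extends to a homeomorphism of the unit circle onto $\partial L$, and it is smooth, with $\varphi'\neq0$, up to the preimages of the open arcs. On the circle, $ds=\rho\,d\theta$ and $\sqrt{\varphi'}$ has its Laurent series as Fourier series. The area theorem gives $|L|=\pi(1-\sum_nn|b_n|^2)$. Since $L$ is convex,
\[
m:=\re\Big(1+\frac{\zeta\varphi''}{\varphi'}\Big)=1+r\,\partial_r\log\rho\ge0\qquad\text{for }r>1,
\]
and $m=\kappa\rho$ on the preimages of the open arcs. We also regard $\rho$ as a function on $\partial L$.

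By Parseval's identity, for $r>1$,
\[
\int_0^{2\pi}\rho^2m\,d\theta=\int_0^{2\pi}\Big(\rho^2+\frac r2\,\partial_r\rho^2\Big)d\theta
=2\pi\Big(1-\sum_{n\ge1}n^3|b_n|^2r^{-2n-2}\Big).
\]
Set
\[
b=|b_1|,\qquad\delta=\Big(\sum_{n\ge2}n^3|b_n|^2\Big)^{1/2},\qquad y=\Big(b^2+\frac{\delta^2}4\Big)^{1/2}.
\]
Letting $r\to1$, Fatou's lemma gives $\int_{\partial L}\rho^2\kappa\,ds\le2\pi(1-b^2-\delta^2)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{moment}
\int_{\partial L}\rho\,\kappa\,ds\le\sqrt{2\pi\omega\,(1-b^2-\delta^2)} .
\end{equation}

\textbf{Step 3.} \emph{Estimate of $I_2$.} Let $u^*$ be the harmonic conjugate of $u$ in $L$. By (F3), $u$ and $u^*$ are continuous in $\overline L$. Set $g=u\circ\varphi$ and $g^*=u^*\circ\varphi$ on the unit circle. Then
\[
\int_0^{2\pi}|g'|^2d\theta=\int_{\partial L}\rho\,u_\tau^2\,ds,\qquad
\int_0^{2\pi}|(g^*)'|^2d\theta=\int_{\partial L}\rho\,u_\nu^2\,ds,
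\]
and both are finite by \eqref{EL2} and \eqref{moment}. Green's formula gives $I_2=\int_0^{2\pi}g\,(g^*)'\,d\theta$. The vertices do not contribute, because $\nabla u\in L^2(L)$ and we can cut them off along circles on which the integral of $|\nabla u|$ tends to $0$. By Wirtinger's inequality,
\begin{equation}\label{I2}
I_2\le\|g'\|_{L^2}\|(g^*)'\|_{L^2}\le\frac12\int_{\partial L}\rho\,|\nabla u|^2ds .
\end{equation}

\textbf{Step 4.} \emph{Estimate of $I_1$.} For $f=\re\sum_{n\ge0}f_n\zeta^n$ on the unit circle, let $[f]^2=\pi\sum_nn|f_n|^2$ be the Dirichlet integral of its bounded harmonic extension to $\{|\zeta|>1\}$. Let $\langle\cdot,\cdot\rangle$ be the associated bilinear form.

We write $g=g_0+g_1+g_2$, where $g_0$ is constant, $g_1=\re(c\zeta)$, and $g_2$ contains the frequencies $n\ge2$. Setting $E_k=\int_0^{2\pi}|g_k'|^2d\theta$, we have $[g_1]^2=\pi|c|^2=E_1$ and $[g_2]^2\le E_2/2$.

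We choose $\psi(z)=\frac12\re(cz)$. Then $\psi\circ\varphi=\frac12(g_1+e)$, where $e=\re\big(c\sum_nb_n\zeta^{-n}\big)$. By the area theorem, $|\nabla\psi|^2|L|=\frac14([g_1]^2-[e]^2)$. By conformal invariance,
\begin{align*}
I_1&=\tfrac14\big([g_1]^2-[e]^2\big)+\big[\tfrac12g_1+g_2-\tfrac12e\big]^2\\
&=\tfrac12[g_1]^2+[g_2]^2-\tfrac12\langle g_1,e\rangle-\langle g_2,e\rangle .
\end{align*}
The mixed terms satisfy
\[
|\langle g_1,e\rangle|\le bE_1,\qquad
|\langle g_2,e\rangle|\le\Big(\sum_{n\ge2}|b_n|^2\Big)^{1/2}\sqrt{E_1E_2}\le\frac{\delta}{\sqrt8}\sqrt{E_1E_2}.
\]
The largest eigenvalue of the quadratic form $\frac b2X^2+\frac\delta{\sqrt8}XY$ is $\frac14\big(b+\sqrt{b^2+\delta^2/2}\big)$. By concavity of the square root, it is at most $y/2$. Hence
\begin{equation}\label{I1}
I_1\le\frac{1+y}2(E_1+E_2)=\frac{1+y}2\int_{\partial L}\rho\,u_\tau^2\,ds .
\end{equation}

\textbf{Step 5.} \emph{The contradiction.} We insert \eqref{I2} and \eqref{I1} in \eqref{cost}. By \eqref{EL2}, the coefficients disappear:
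\[
\ell-d\le\frac{1+y}2\int_{\partial L}\rho\,\kappa\,ds .
\]
We have $1-b^2-\delta^2=1-y^2-\frac34\delta^2$ and $(1+y)^2(1-y^2)\le\frac{27}{16}$. So \eqref{moment} gives
\begin{equation}\label{upperfinal}
\Big(\frac{\ell-d}\pi\Big)^2\le\frac\omega{2\pi}\Big(\frac{27}{16}-\frac34\delta^2\Big).
\end{equation}
On the other hand, $\sqrt{\varphi'}=1-\frac12b_1\zeta^{-2}+\dots$, and Parseval's identity yields
\[
\ell=\int_0^{2\pi}\rho\,d\theta\ge2\pi\Big(1+\frac{b^2}4\Big).
\]
For a droplet, \eqref{turning} and \eqref{upperfinal} now give $4\le27/16$, which is false.

For a lens we must also bound $d$. Since $\sum_{n\ge2}n^{-3}<0.2025=0.45^2$,
\[
d\le2\max_{|\zeta|=1}|\varphi|\le2\Big(1+\sum_{n\ge1}|b_n|\Big)\le2(1+b+0.45\,\delta).
\]
Using $\frac{b^2}2-\frac{2b}\pi\ge-\frac2{\pi^2}$, we find
\[
\frac{\ell-d}\pi\ge2-\frac2\pi-\frac2{\pi^2}-\frac{0.9}\pi\,\delta\ge1.16-0.29\,\delta .
\]
We combine this with \eqref{upperfinal} for $\omega=4\pi/3$. By the Cauchy--Schwarz inequality,
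\[
1.16\le\sqrt{\frac98-\frac{\delta^2}2}+0.29\,\delta\le\sqrt{\frac98}\,\sqrt{1+2(0.29)^2}<1.15 .
\]
This contradiction concludes the proof.
\end{proof}

\section{Proof of the main theorems}

We begin with a property of the heavy chambers. Fix $U\Subset\Omega$. Let $\E(i)$ be heavy, and let $B$ be a disc of small radius $s$ centered in $U$. Let $E$ be either a cell of $\E(i)$ contained in $B$ or, if $B$ is $i$-free, the set $\E(i)\cap B$. Inequality \eqref{merge} holds in both cases, with the same proof. Assigning $E$ to a light chamber does not increase the perimeter, so
\[
(\alpha_i-\amin)\int_E|\nabla u|^2\le2\Lambda|E| .
\]
Together, these inequalities give $P(E)\le C\Lambda|E|\le C\Lambda sP(E)$, with $C=C(N,\alpha)$. Hence there is $r_1>0$ such that
\begin{equation}\label{heavy}
|E|=0\qquad\text{whenever }s\le r_1 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{Structure}]
Let $x\in S$, and let $(\E_h,u_h)$ be rescalings at $x$, with radii $r_h\to0$, that converge to a nontrivial entire minimizer $(\E_\infty,u_\infty)$. By Proposition \ref{Many} and Lemma \ref{Cells}, the limit has a bounded convex light cell $L\subset\E_\infty(i)$ whose boundary misses $S_\infty$.

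Near $\partial L$, the chamber $\E_\infty(i)$ coincides with $L$. So for small $\eta>0$ the closed curve $\Gamma=\{\dist(\cdot,L)=\eta\}$ misses $S_\infty\cup\overline{\E_\infty(i)}$. By Lemma \ref{Elim} and the compactness of $\Gamma$, for large $h$ the chamber $\E_h(i)$ misses $\Gamma$, while it meets $L$. Hence $\Gamma$ encloses a cell of $\E_h(i)$. Scaling back, we find a light cell of $\E$ in $B_{Cr_h}(x)$ for every large $h$. Thus every neighborhood of $x$ contains infinitely many light cells, and $x$ is not regular.

Conversely, a point of $\Omega\setminus S$ is regular or lies outside $K$, by Proposition \ref{EpsReg}. It therefore has a neighborhood that meets at most three cells. This proves (i) and the equality $\Sigma=S$. The closedness of $\Sigma$, the bound on its dimension and the H\"older continuity of $u$ were obtained after Lemma \ref{Decay}.

By Proposition \ref{Lens}, two heavy chambers with different coefficients have positive measure in $\E_\infty$. So $x$ lies on the boundary of both, which is (ii).

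Finally, let $x\in U$ and $2r\le r_1$. By \eqref{heavy}, a heavy cell that meets $B_r(x)$ is not contained in $B_{2r}(x)$. It therefore meets every circle $\partial B_s(x)$ with $r<s<2r$. One of these circles contains only finitely many points of $K$, so there are finitely many such cells.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Infiltration}]
Suppose that there are $x_h\in U$ and $r_h\to0$ with $|G\cap B_{2r_h}(x_h)|=o(r_h^2)$ and $G\cap B_{r_h}(x_h)\ne\emptyset$. Along a subsequence, the corresponding rescalings converge to an entire minimizer in which the chambers that form $G$ are absent from $B_2$. Let $G_h=(G-x_h)/r_h$. We show that $G_h\cap B_1=\emptyset$ for large $h$, which is a contradiction.

If $G=\E(i)$ is heavy, Lemma \ref{Compact} gives $P(G_h;B_{3/2})\to0$. By \eqref{slice}, some disc $B_s$ with $1<s<3/2$ is $i$-free for the rescaled partition, and we conclude by \eqref{heavy}.

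If $G$ is the union of the light chambers, no light cell of the limit meets $B_2$. By Theorem \ref{Structure}(i) and the equality $\Sigma=S$, the set $S$ of the limit misses $B_2$. We conclude by Lemma \ref{Elim} and the compactness of $\overline B_1$.

If $\Sigma=\emptyset$, Lemma \ref{Decay} shows that $\D(x,r)\to0$ as $r\to0$, uniformly for $x\in\overline U$. The limit potential is then constant, and Lemma \ref{Elim} applies to every chamber.

For the last statement, let $x\in U\cap\partial\E(i)$. Both $\E(i)$ and some other chamber meet $B_{r/2}(x)$, so each has area at least $\e r^2/4$ in $B_r(x)$. The relative isoperimetric inequality gives the lower bound, and Lemma \ref{Upper} the upper bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Plateau}]
Let $\mathcal A$ be the set of $\alpha\in(0,\infty)^N$ that admit no nontrivial entire minimizer. For $\alpha\in\mathcal A$ we have $\Sigma=S=\emptyset$. By Proposition \ref{Lens}, $\mathcal A$ contains all vectors whose entries take at most two values.

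Suppose that $\alpha^h\notin\mathcal A$ and $\alpha^h\to\alpha\in(0,\infty)^N$. For each $h$ we take a nontrivial entire minimizer, rescaled by \eqref{large} so that $\D_h(0,1)\ge\e_0$. We also have $\D_h\le C_0$, and the constants $\e_0,C_0$ do not depend on $h$. By Lemma \ref{Compact}, a subsequence converges to a nontrivial entire minimizer with coefficients $\alpha$. Hence $\alpha\notin\mathcal A$, and $\mathcal A$ is open.
\end{proof}

\subsection{Conclusion}\label{Concl}

In the plane, Theorem \ref{Infiltration} answers the question of \cite{ELP} whenever the least coefficient belongs to one chamber, and for all $\alpha\in\mathcal A$. In the other cases it treats the light chambers together.

Whether $\Sigma$ is empty for every $\alpha$ remains open when the coefficients take three or more values. By Proposition \ref{Many}, it would be enough to exclude droplets and lenses from nontrivial entire minimizers. The obstruction lies in Step 1 of the proof of Proposition \ref{Lens}: if a better conductor lies next to the cell, the harmonic correction $H$ costs more there than \eqref{cost} allows. The arguments of Sections \ref{SecEntire} and \ref{SecLens} are two-dimensional, and give no information on the light chambers in higher dimension.

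\end{document}
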